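\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbb I}

\title[A short proof of the sparse bulk local law]
{A short proof of the bulk local law for sparse sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mathbf X$ be an $n\times m$ matrix, $n\le m$, whose entries are i.i.d.\
real centered variables with a finite fourth moment, each retained
independently with probability $p$. We give a short proof of the local
Marchenko--Pastur law for $\mathbf X$ at points $u+iv$ with $u$ in the bulk.
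If $np$ and $nv$ exceed a large multiple of $\log n$, the error is of order
$\frac{\log n}{nv}+\frac1{np}$ with high probability. This contains the theorem
of G\"otze, Tikhomirov and Timushev, who assumed $4+\delta$ moments and higher
powers of $\log n$.
\end{abstract}

\maketitle

\section{Introduction}

Sparse rectangular random matrices model data with many missing observations,
as well as weighted bipartite graphs with few edges. When the mean degree $np$
tends to infinity, their singular values follow the Marchenko--Pastur law. A
local law asserts that this remains true on intervals which contain only a few
singular values.

For sparse symmetric matrices, local laws were obtained in \cite{EKYY}. For
Erd\H os--R\'enyi graphs, the range $np\ge C\log n$ was reached in \cite{HKM},
and optimal bulk estimates for $np\gg\log^2n$ were proved in \cite{HK}. Sparse
sample covariance matrices with $np\ge n^{\varepsilon}$ and all moments finite
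were studied in \cite{HLS}. G\"otze, Tikhomirov and Timushev treated
polylogarithmic $np$ and $4+\delta$ moments, first for truncated entries
\cite{GTT1} and then, in the bulk, without truncation \cite{GTT2}. The proof
in \cite{GTT2} conditions on the positions of the large entries, following
Aggarwal \cite{Agg}. It then uses high moments of bilinear forms, an induction
over minors of growing order, and the moment estimates of \cite{GTT1}.

This note proves the theorem of \cite{GTT2}, in a stronger form, without any of
these tools. We remove only one row or column, and the only concentration
inequality we quote is the Gaussian one. There are two observations. First, a
diagonal resolvent entry can be large only if a certain nonnegative quadratic
form is \emph{small}. The lower tail of such a form is exponentially light even
when the entries have heavy tails, so large entries need no separate treatment.
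Second, if the self-consistent equation is tested against a bounded exponential
function instead of a high power, then a variance bound for quadratic forms
already gives exponential tails.

The ingredients have precedents. Lower tails of the imaginary part of the Schur
complement were used by Erd\H os, Schlein and Yau \cite{ESY}, and recently for
sparse graphs in \cite{BCHHK}. Their study by Gaussian linearization and
Gaussian concentration comes from work on heavy-tailed matrices by Bordenave
and Guionnet \cite{BG} and by Aggarwal, Lopatto and Yau \cite{ALY}. The
Stein-type treatment of the self-consistent equation, which needs only low
moments of quadratic forms, is that of \cite{GNTT,GNT}. Exponential test
functions were used in Stein's method by Chatterjee \cite{Cha}, and the
multiplicative descent in the spectral scale is due to Cacciapuoti, Maltsev and
Schlein \cite{CMS}. What we add is the sparse lower tail bound of
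Lemma~\ref{lower}, the estimate of Theorem~\ref{thmT}, and the recursion which
joins them. The spectral edges are not considered.

\section{Main results}

Let $n\le m$, $y=n/m$ and $p=p_n\in(0,1]$. For $j\le n$ and $k\le m$, let
$X_{jk}$ be i.i.d.\ real random variables with mean $0$ and variance $1$. Let
$\xi_{jk}$ be i.i.d.\ Bernoulli variables with mean $p$, independent of the
$X_{jk}$. For $z=u+iv$ with $v>0$, put
\[
\mathbf X=\frac{(\xi_{jk}X_{jk})_{j,k}}{\sqrt{mp}},\qquad
\mathbf V=\begin{bmatrix}\mathbf O&\mathbf X\\ \mathbf X^T&\mathbf O\end{bmatrix},
\qquad \mathbf R=(\mathbf V-z\mathbf I)^{-1}.
\]
The symmetrized empirical distribution of the $n$ singular values of
$\mathbf X$ has Stieltjes transform $s_n(z)=\frac1n\sum_{j=1}^nR_{jj}$. The
symmetrized Marchenko--Pastur law has density
\[
g_y(x)=\frac{\sqrt{(x^2-a^2)(b^2-x^2)}}{2\pi y|x|}\,\I\{a\le|x|\le b\},
\qquad a=1-\sqrt y,\quad b=1+\sqrt y,
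\]
and its Stieltjes transform $S_y=S_y(z)$ satisfies
\begin{equation}\label{MP}
1+\Big(z-\frac{1-y}z\Big)S_y+yS_y^2=0.
\end{equation}
Write $\Lambda_n=s_n-S_y$ and, for $\mu>0$,
\[
\mathcal D_\mu=\{u+iv:\ a+\mu\le|u|\le b-\mu,\ v>0\}.
\]
The conditions of \cite{GTT2}, with fixed $\delta,c_0>0$ and
$\varkappa=\frac{\delta}{2(4+\delta)}$, are
\begin{itemize}
\item $(C0)$: $np\ge c_0\log^{2/\varkappa}n$;
\item $(C1)$: $\mu_{4+\delta}:=\E|X_{11}|^{4+\delta}<\infty$.
\end{itemize}

\begin{thm}[{\cite[Theorem 2.2]{GTT2}}]\label{old}
Let $(C0)$ and $(C1)$ hold, and let $\mu>0$, $Q\ge1$. There are constants $K$
and $a_0$, depending only on $Q,\mu$ and the parameters
$\delta,\mu_{4+\delta},c_0$ of these conditions, such that
\[
\Pr\Big\{|\Lambda_n|\le K\log n\Big(\frac1{nv}+\frac1{np}\Big)\Big\}\ge1-n^{-Q}
\]
for every $z\in\mathcal D_\mu$ with $v\ge a_0n^{-1}\log^4n$.
\end{thm}

In \cite{GTT2} it is also assumed that $y\le y_0<1$ and that $v$ is bounded.
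We need neither assumption. Theorem~\ref{old} will follow from the next result.

\begin{thm}\label{main}
Let $\E X_{11}^4\le\mu_4<\infty$, $\mu>0$ and $Q\ge1$. There is a constant
$K=K(Q,\mu,\mu_4)$ such that, whenever $2\le n\le m$, $z\in\mathcal D_\mu$ and
$\min\{np,nv\}\ge K\log n$,
\[
\Pr\Big\{|\Lambda_n|>K\Big(\frac{\log n}{nv}+\frac1{np}\Big)\Big\}\le n^{-Q}.
\]
\end{thm}

\subsection*{Organization}
In \textbf{Section~\ref{secT}} we bound the error in the self-consistent
equation in terms of a quantity $\beta$, which measures the contribution of
large diagonal resolvent entries, and we derive both theorems. In
\textbf{Section~\ref{secR}} we show that $\beta$ is small.
\textbf{Section~\ref{aux}} contains two lemmas on quadratic forms, which do not
depend on the other sections.

\subsection*{Notation}
Positive constants $C,c$ depend only on $\mu$ and $\mu_4$ and may change
between occurrences. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator
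and Hilbert--Schmidt norms, and $\psi(t)=\min\{t,t^2\}$ for $t\ge0$. Put
\begin{gather*}
h=\frac1{nv},\qquad \Delta=\frac1{nv}+\frac1{np},\qquad
\gamma=\frac{\mu}{6\pi}\arctan\frac\mu2,\qquad H=\frac{12}\gamma,\\
M=M(z)=\max_{1\le j\le n+m}|R_{jj}|,\qquad
\beta=\beta(z)=\E M^2\,\I\{M>2H\}.
\end{gather*}
We may suppose that $\mathcal D_\mu$ is not empty. Then $\mu^2\le y\le1$ and
$\gamma<1/3$, and $\mu\le|u|\le2$ in $\mathcal D_\mu$. All estimates up to and
including Section~\ref{secR}, apart from the deduction of Theorem~\ref{old},
are made under the standing assumptions
\begin{equation}\label{stand}
n\ge2,\qquad z\in\mathcal D_\mu,\qquad \Delta\le\gamma .
\end{equation}
These are preserved when $v$ increases. Since $M\le1/v$, we have $\beta=0$ for
$v\ge1$.

\section{Proof of Theorem \ref{main}}\label{secT}

Fix an index $j$. Let $\mathbb J$ be the opposite block of indices, that is,
$\{n+1,\dots,n+m\}$ if $j\le n$ and $\{1,\dots,n\}$ otherwise. Let
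$\mathbf x=(V_{lj})_{l\in\mathbb J}$, which is a row or a column of
$\mathbf X$. Delete the $j$th row and column of $\mathbf V$, and let
$\mathbf G$ be the $\mathbb J\times\mathbb J$ block of the resolvent of this
minor. Then $\mathbf G$ is independent of $\mathbf x$, and $\E_j$ denotes
integration over $\mathbf x$ alone. The matrix $\mathbf G$ is symmetric,
$\im\mathbf G$ is real and nonnegative definite, and $\|\mathbf G\|\le1/v$.

Block inversion gives
\begin{equation}\label{schur}
R_{jj}=-\frac1{z+\mathbf x^T\mathbf G\mathbf x},\qquad
R_{ll}-G_{ll}=R_{jj}(\mathbf G\mathbf x)_l^2=\frac{R_{lj}^2}{R_{jj}}
\quad(l\in\mathbb J).
\end{equation}
Ward's identity $\sum_l|R_{lj}|^2=v^{-1}\im R_{jj}$, and the same identity for
the minor, imply
\begin{equation}\label{ward}
\sum_{l\in\mathbb J}|R_{ll}-G_{ll}|\le\frac1v,\qquad
\sum_{k\in\mathbb J}|G_{kl}|^2\le\frac{|G_{ll}|}v .
\end{equation}
The diagonal blocks of $\mathbf R$ are $z(\mathbf X\mathbf X^T-z^2)^{-1}$ and
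$z(\mathbf X^T\mathbf X-z^2)^{-1}$, so
\begin{equation}\label{tilde}
\widetilde s_n:=\frac1m\sum_{l>n}R_{ll}=ys_n-\frac{1-y}z .
\end{equation}
We define the error term of the self-consistent equation by
\[
T_n=\frac{1+s_n(z+\widetilde s_n)}z=P(\widetilde s_n),\qquad
P(w)=\frac1z+\frac1y\Big(w+\frac{1-y}z\Big)\Big(1+\frac wz\Big).
\]
The coefficients of the quadratic polynomial $P$ are bounded by $C$.

For $|x-u|\le\mu/2$, both $x^2-a^2$ and $b^2-x^2$ are at least $\mu|x|/2$, so
that $yg_y(x)\ge\mu/(4\pi)$. Integrating the Poisson kernel over this interval,
we get
\begin{equation}\label{bulk}
y\im S_y\ge3\gamma\qquad\text{for }v\le1 .
\end{equation}
By \eqref{MP} and \eqref{tilde},
$zT_n=\Lambda_n\big(z-\frac{1-y}z+yS_y+ys_n\big)$. The second factor has
imaginary part at least $v+y\im S_y\ge3\gamma\max\{1,v\}\ge\gamma|z|$. Hence,
deterministically,
\begin{equation}\label{stab}
\gamma|\Lambda_n|\le|T_n| .
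\end{equation}

\begin{thm}\label{thmT}
Under \eqref{stand}, for every $r>0$,
\[
\Pr\{|T_n|>C(\Delta+r)\}\le\frac Cr\big(he^{-r/h}+\beta\big).
\]
\end{thm}

\begin{proof}
Let $\varphi:\mathbb C\to(0,1]$ satisfy
$|\log\varphi(w)-\log\varphi(w')|\le|w-w'|/h$, and put $\Phi=\varphi(T_n)$.
We shall show that, with a constant $C_1=C_1(\mu,\mu_4)$,
\begin{equation}\label{stein}
|\E T_n\Phi|\le C_1\Delta\E\Phi+C_1\beta .
\end{equation}

This implies the theorem. Indeed, for $\theta\in\{\pm1,\pm i\}$ take
\[
U=\re(\theta T_n)-C_1\Delta,\qquad \Phi=e^{-(r-U)_+/h}.
\]
Then $\E U\Phi\le C_1\beta$ by \eqref{stein}. Since $te^{-t/h}\le h$ for
$t\ge0$, we also have $U\Phi\ge r\,\I\{U\ge r\}-he^{-r/h}$. Therefore
$r\Pr\{U\ge r\}\le he^{-r/h}+C_1\beta$, and it remains to sum over the four
values of $\theta$.

\smallskip
\emph{Step 1: removing the first row.}
Take $j=1$ above. Put $\mathbf G_1=\mathbf G$, $\mathbf G_2=v\mathbf G^2$ and
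\[
\tau_\nu=\frac1m\Tr\mathbf G_\nu,\qquad
\varepsilon_\nu=\mathbf x^T\mathbf G_\nu\mathbf x-\tau_\nu\quad(\nu=1,2),\qquad
\varepsilon=\max\{|\varepsilon_1|,|\varepsilon_2|\}.
\]
By \eqref{schur} and \eqref{ward},
\begin{equation}\label{rep}
R_{11}=\frac{-1}{z+\tau_1+\varepsilon_1},\qquad
\widetilde s_n=\tau_1+\frac{R_{11}(\tau_2+\varepsilon_2)}{mv},\qquad
|\widetilde s_n-\tau_1|\le\frac1{mv}.
\end{equation}
The event
\[
\mathcal E=\Big\{\sum_{l\in\mathbb J}(|G_{ll}|-2H)_+\le\frac1v\Big\}
\]
is independent of $\mathbf x$, and it contains $\{M\le2H\}$ by \eqref{ward}.
On $\mathcal E$ we have $\sum_l|G_{ll}|\le3Hm$, because $1/v\le m$. Moreover,
\eqref{ward} gives $|(\mathbf G_2)_{ll}|\le|G_{ll}|$ and
$\|\mathbf G_2\|_2^2\le\|\mathbf G\|_2^2\le3Hm/v$. Applying Lemma~\ref{var} to
$\mathbf G_1$ and $\mathbf G_2$, we obtain
\begin{equation}\label{eps}
|\tau_1|,|\tau_2|\le3H,\qquad \E_1\psi(\varepsilon)\le C\Delta
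\qquad\text{on }\mathcal E .
\end{equation}

\smallskip
\emph{Step 2: approximations independent of $\mathbf x$.}
Let $\rho=-1/(z+\tau_1)$ if $|z+\tau_1|\ge1/(4H)$, and $\rho=0$ otherwise. Put
\[
\widehat s=\tau_1+\frac{\rho\tau_2}{mv},\qquad
\Phi_0=\varphi(P(\widehat s\,))\,\I\{\mathcal E\}.
\]
Suppose for the rest of this step that $M\le2H$. If $\rho\ne0$, then
$R_{11}-\rho=\rho R_{11}\varepsilon_1$. If $\rho=0$, then
$|\varepsilon_1|\ge|R_{11}|^{-1}-|z+\tau_1|\ge1/(4H)$. As $R_{11}$ and $\rho$
are bounded, in both cases
\[
|R_{11}-\rho|\le C\min\{1,\varepsilon\}.
\]
Next,
$mv(\widetilde s_n-\widehat s\,)=(R_{11}-\rho)\tau_2+R_{11}\varepsilon_2$ has
modulus at most $C\varepsilon$. By the last bound in \eqref{rep}, its modulus
is also at most $1+|\rho\tau_2|\le C$. Both $\widetilde s_n$ and $\widehat s$
are bounded, so $|T_n-P(\widehat s\,)|\le Ch\min\{1,\varepsilon\}$. Thus
$|\log(\Phi/\Phi_0)|\le C\min\{1,\varepsilon\}$, and we conclude that on
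$\{M\le2H\}$
\begin{equation}\label{close}
c\Phi_0\le\Phi\le C\Phi_0,\qquad
|R_{11}\Phi-\rho\Phi_0|\le C\Phi_0\min\{1,\varepsilon\}.
\end{equation}

\smallskip
\emph{Step 3: cancellation.}
The rows of $\mathbf X$ are exchangeable, and permuting them changes neither
$\widetilde s_n$ nor $\Phi$. Also $\E_1\varepsilon_1=0$, and $\rho\Phi_0$ does
not depend on $\mathbf x$. Consequently
\[
\E T_n\Phi=\E D,\qquad
D:=\frac{1+R_{11}(z+\widetilde s_n)}z\,\Phi+\frac{\varepsilon_1\rho\Phi_0}z .
\]
The first identity in \eqref{rep} gives
\[
zD=R_{11}(\widetilde s_n-\tau_1)\Phi-\varepsilon_1(R_{11}\Phi-\rho\Phi_0).
\]
On $\{M\le2H\}$, it follows from \eqref{rep} and \eqref{close} that
$|D|\le C\Phi_0(h+\psi(\varepsilon))$. On $\{M>2H\}$ we use the definition of
$D$ together with $\Phi,\Phi_0\le1$ and $\varepsilon\le1+\psi(\varepsilon)$,
and get $|D|\le CM^2+C\Phi_0\psi(\varepsilon)$. Hence, by \eqref{eps},
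\[
\E|D|\le C\E\Phi_0\big(h+\E_1\psi(\varepsilon)\big)+C\beta
\le C\Delta\E\Phi_0+C\beta .
\]
Finally, $\E\Phi_0\le C\E\Phi+\Pr\{M>2H\}\le C\E\Phi+\beta$ by \eqref{close}.
This proves \eqref{stein}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\Delta\le2/(K\log n)$, so \eqref{stand} holds for large $K$.
Lemma~\ref{lem_main} below, together with $\beta=0$ for $v\ge1$, gives
$\beta/h\le n^{C-cK}$. Apply \eqref{stab} and Theorem~\ref{thmT} with
$r=K_0h\log n$:
\[
\Pr\{|\Lambda_n|>C(\Delta+K_0h\log n)\}
\le\frac C{K_0\log n}\big(n^{-K_0}+n^{C-cK}\big).
\]
Choosing first $K_0$ and then $K$ large, in terms of $Q,\mu,\mu_4$, completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{old}]
Take $a_0=1$ and $\mu_4=\mu_{4+\delta}^{4/(4+\delta)}$. Since $2/\varkappa>4$,
Theorem~\ref{main} applies for all $n\ge n_0(Q,\mu,\mu_4,c_0)\ge3$ and gives
the claim. For $2\le n<n_0$ use $|\Lambda_n|\le2/v\le3n_0\log n/(nv)$. For
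$n=1$ there is nothing to prove.
\end{proof}

\begin{rem}
After enlarging $K$, the bound of Theorem~\ref{main} holds with probability at
least $1-n^{-Q}$ for all admissible $z$ simultaneously. It is trivial for
$v\ge2n$. For the remaining $z$, take a union bound over an $n^{-3}$-net of
$O(n^7)$ points and use $|\Lambda_n'(z)|\le2n^2$.
\end{rem}

\section{Estimate of $R_{jj}$}\label{secR}

\begin{lem}\label{lem_main}
Under \eqref{stand}, $\beta(z)\le n^Ce^{-c/\Delta}$.
\end{lem}

We first show that $M$ is unlikely to lie in $(H,2H]$ when $\Lambda_n$ is
small.

\begin{lem}\label{gap}
Under \eqref{stand},
\[
\Pr\{H<M\le2H,\ |\Lambda_n|\le\gamma\}\le Cne^{-c/\Delta}.
\]
\end{lem}

\begin{proof}
The event is empty if $v>1$, so let $v\le1$. Fix $j$, take
$\mathbb J,\mathbf x,\mathbf G$ as in Section~\ref{secT}, and put
$\mathbf A=\im\mathbf G$. Suppose that $M\le2H$, $|\Lambda_n|\le\gamma$ and
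$|R_{jj}|>H$.

The average $\frac1m\sum_{l\in\mathbb J}R_{ll}$ equals $\widetilde s_n$ or
$ys_n$. By \eqref{tilde} and \eqref{bulk}, its imaginary part is at least
$y\im s_n\ge2\gamma$. Furthermore,
\[
A_{ll}\,\I\{A_{ll}\le4H\}\ge\im R_{ll}-|R_{ll}-G_{ll}|,
\]
because the right side is negative when $A_{ll}>4H$. Summing over $l$, and
using \eqref{ward} and $1/(mv)\le\gamma$, we find
\begin{equation}\label{mass}
\frac1m\sum_{l\in\mathbb J}A_{ll}\,\I\{A_{ll}\le4H\}\ge\gamma .
\end{equation}
On the other hand, \eqref{schur} gives
\begin{equation}\label{small}
\mathbf x^T\mathbf A\mathbf x\le|R_{jj}|^{-1}<\gamma/12 .
\end{equation}
Condition \eqref{mass} does not involve $\mathbf x$. By Lemma~\ref{lower} with
$L=4H$, applied conditionally on $\mathbf G$, the probability that
\eqref{mass} and \eqref{small} both hold is at most
$2e^{-cm\min\{p,v\}}\le2e^{-c/\Delta}$. Now sum over the $n+m\le Cn$ indices
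$j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_main}]
By \eqref{stab} and Theorem~\ref{thmT}, with $r$ a small constant,
\[
\Pr\{|\Lambda_n|>\gamma\}\le Ce^{-c/\Delta}+C\beta .
\]
(If $\Delta>r$, this holds trivially after enlarging $C$.) Together with
Lemma~\ref{gap}, it yields
\begin{equation}\label{shell}
\Pr\{H<M\le2H\}\le C\beta+Cne^{-c/\Delta}
\end{equation}
at every point satisfying \eqref{stand}.

Let $z'=u+2iv$. Ward's identity gives
$|\partial_vR_{jj}|=|(\mathbf R^2)_{jj}|\le|R_{jj}|/v$. Hence $v|R_{jj}|$ is
nondecreasing in $v$, and $M(z)\le2M(z')$. Using \eqref{shell} at $z'$, where
$\Delta(z')\le\Delta(z)$, we obtain
\begin{align*}
\beta(z)&\le4\E M(z')^2\,\I\{M(z')>H\}\\
&\le4\beta(z')+16H^2\Pr\{H<M(z')\le2H\}\\
&\le C\beta(z')+Cne^{-c/\Delta(z)} .
\end{align*}
Iterate this $k=\lceil\log_2n\rceil$ times. Since $v\ge1/n$, we arrive at a
point with imaginary part at least $1$, where $\beta$ vanishes. Therefore
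$\beta(z)\le kC^kne^{-c/\Delta(z)}$, and the factor $kC^kn$ is bounded by a
fixed power of $n$.
\end{proof}

\section{Appendix}\label{aux}

In this section $v>0$, all matrices are deterministic of order $d\le m$, and
$\mathbf x=(x_1,\dots,x_d)^T$ has i.i.d.\ coordinates distributed as an entry
of $\mathbf X$. We use only that
\[
\E x_l=0,\qquad \E x_l^2=\frac1m,\qquad \E x_l^4\le\frac{\mu_4}{m^2p}.
\]

\begin{lem}\label{var}
Let $L>0$, and let $\mathbf B$ be complex symmetric with
$\sum_l(|B_{ll}|-L)_+\le1/v$. Then
\[
\E\psi\Big(\Big|\mathbf x^T\mathbf B\mathbf x-\frac1m\Tr\mathbf B\Big|\Big)
\le\frac{4\mu_4L^2}{mp}+\frac{8\|\mathbf B\|_2^2}{m^2}+\frac4{mv}.
\]
\end{lem}

\begin{proof}
Write $B_{ll}=b_l+b_l'$ with $|b_l|\le L$ and $\sum_l|b_l'|\le1/v$. The
centered form equals $W+W'$, where
\[
W=\sum_lb_l\Big(x_l^2-\frac1m\Big)+2\sum_{k<l}B_{kl}x_kx_l,\qquad
W'=\sum_lb_l'\Big(x_l^2-\frac1m\Big).
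\]
The terms of $W$ are orthogonal, so
$\E|W|^2\le\mu_4L^2/(mp)+2\|\mathbf B\|_2^2/m^2$. Also $\E|W'|\le2/(mv)$.
According to which of $|W|$ and $|W'|$ is larger, $\psi(|W+W'|)$ is at most
$4|W|^2$ or $2|W'|$, and the claim follows.
\end{proof}

For the second lemma we recall Gaussian concentration
\cite[Theorem 5.6]{BLM}: if $\zeta$ is a standard Gaussian vector and $F$ is
$\ell$-Lipschitz in the Euclidean norm, then
$\Pr\{F(\zeta)\le\E F(\zeta)-r\}\le e^{-r^2/(2\ell^2)}$ for $r>0$.

\begin{lem}\label{lower}
Let $\gamma,L>0$. Let $\mathbf A$ be real, symmetric and nonnegative definite,
with $\|\mathbf A\|\le1/v$ and
$\frac1m\sum_lA_{ll}\,\I\{A_{ll}\le L\}\ge\gamma$. Then
\[
\Pr\Big\{\mathbf x^T\mathbf A\mathbf x\le\frac\gamma{12}\Big\}\le2e^{-\gamma t/24},
\qquad\text{where }\ t=\min\Big\{\frac{mp}{6L\mu_4},\frac{\gamma mv}{64L}\Big\}.
\]
\end{lem}

\begin{proof}
Let $\chi$ be the characteristic function of $x_1$. By the Cauchy--Schwarz
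inequality, $\E|x_1|^3\le m^{-1}\sqrt{\mu_4/(mp)}$. For $w^2\le mp/\mu_4$,
Taylor's formula therefore gives
\[
|\chi(w)|\le1-\frac{w^2}{2m}+\frac{|w|^3}6\E|x_1|^3\le e^{-w^2/(3m)} .
\]
Put $f(w)=\big(w^2-\frac{w^4}{6L}\big)_+$. This function is at most $w^2$,
vanishes for $w^2\ge6L$, and is $2\sqrt{6L}$-Lipschitz. Since
$6Lt\le mp/\mu_4$ and $|\chi|\le1$,
\[
|\chi(\sqrt t\,w)|\le e^{-tf(w)/(3m)}\qquad\text{for all }w\in\mathbb R .
\]
Let $\eta=\mathbf A^{1/2}\zeta$, where $\zeta$ is a standard Gaussian vector
independent of $\mathbf x$, and let $Z=\frac1m\sum_lf(\eta_l)$. Integrating
$e^{i\sqrt t\,\eta^T\mathbf x}$ in the two possible orders, we get
\[
\E e^{-t\,\mathbf x^T\mathbf A\mathbf x/2}=\E\prod_l\chi(\sqrt t\,\eta_l)
\le\E e^{-tZ/3}\le e^{-\gamma t/12}+\Pr\{Z\le\gamma/4\}.
\]
If $A_{ll}\le L$, then $\E f(\eta_l)\ge A_{ll}-A_{ll}^2/(2L)\ge A_{ll}/2$. As
$f\ge0$, it follows that $\E Z\ge\gamma/2$. As a function of $\zeta$, the
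variable $Z$ is $\ell$-Lipschitz with
$\ell^2\le24Ld\|\mathbf A\|/m^2\le24L/(mv)$. Hence
\[
\Pr\{Z\le\gamma/4\}\le\exp\Big(-\frac{\gamma^2mv}{768L}\Big)\le e^{-\gamma t/12}.
\]
By Markov's inequality, the probability in the lemma is at most
$e^{\gamma t/24}\cdot2e^{-\gamma t/12}$.
\end{proof}

\end{document}
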